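# Best possible bounds for the response to proportionate selection under two-parent crossover in linkage equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's fundamental theorem estimates the response to selection by $V_A/W$, the additive genetic variance divided by the average fitness. For a population in linkage equilibrium, Mühlenbein (1997) expressed the response exactly as this quotient plus a remainder. In this paper the size of the remainder is determined. We assume an infinite haploid population, proportionate selection and no mutation. The fitness function is nonnegative and otherwise arbitrary, and the numbers of loci and alleles are unrestricted. Let $V$ be the variance of the fitness and $J_A=\sqrt{V-V_A}/W$. Starting from linkage equilibrium, every two-parent crossover gives a one-generation response of at least $(1-J_A/2)V_A/W$ if $J_A\le1$, and of at least $V_A/(W(1+J_A^2))$ if $J_A\ge1$. A two-sided bound holds with twice the mid-parent–offspring covariance in place of $V_A$. Within the class of two-parent crossovers the bounds are best possible for all prescribed values of the mean and the variances. For the univariate marginal distribution algorithm we prove that in every generation the response is at least $V_A/(W(I^2+7))$, where $I$ is the selection intensity. The number 7 cannot be replaced by a number below 1.

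## 1 Introduction

A breeder can measure the mean and the variance of the fitness and can estimate a heritability. From these few numbers the progress of the next generation has to be predicted. Mühlenbein (1997) examined how far this procedure can be justified for genetic algorithms. His main result, Theorem 9, states that in linkage equilibrium the response to proportionate selection is $V_A/W$ plus a sum over all genotypes. His Theorem 13 expands this sum for the univariate marginal distribution algorithm (UMDA). The classical prediction is obtained by dropping the sum. Neither theorem says how much is lost by doing so.

We ask which responses are compatible with given values of the mean and the variances. For two-parent crossover the question has an exact answer, which is valid for selection of any strength. The answer is expressed by the function

$$
\kappa(J)=\begin{cases}1-J/2, & 0\le J\le 1,\\[2pt] \dfrac1{1+J^2}, & J\ge1.\end{cases}\tag{1}
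$$

From linkage equilibrium the response is at least $\kappa(J_A)V_A/W$, and no larger function of $W$, $V$ and $V_A$ has this property. The first branch of (1) comes from the Cauchy–Schwarz inequality. The second branch is the difficult one. It depends on the fitness being nonnegative, and we derive it from a new inequality for nonnegative matrices.

The paper is organized as follows. Section 2 introduces the notation and reviews the known error bounds. In Section 3 we write down the response for an arbitrary crossover. Section 4 treats two loci with any number of alleles. The main theorem is proven in Section 5, and its optimality in Section 6. Section 7 deals with UMDA. Two longer estimates are placed in the appendices.

Throughout, the population is infinite, each locus has finitely many alleles, selection is proportionate and there is no mutation.

## 2 Response, heritability and earlier error bounds

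Let $f(x)\ge0$ be the fitness of the genotype $x=(x_1,\dots,x_n)$. We assume that at generation $t$ the genotype frequencies are in Robbins' proportions, or linkage equilibrium:

$$p(x,t)=\prod_{i=1}^n p_i(x_i,t).$$

Alleles of frequency zero are discarded. The symbols $E$, $\operatorname{Var}$ and $\|\cdot\|$ denote expectation, variance and $L^2$ norm with respect to $p(\cdot,t)$. The argument $t$ is usually omitted.

Let $W=Ef>0$ and $V=\operatorname{Var}f>0$, and let $g=f/W$ be the relative fitness. The selected parents have the distribution $gp$ and the average fitness $W_s=W+V/W$. The response, the selection differential, the selection intensity and the realized heritability are

$$R=W(t+1)-W(t),\qquad S=\frac VW,\qquad I=\frac{\sqrt V}{W},\qquad b=\frac RS .$$

For a set $Z$ of loci put $g_Z=E[g\mid x_Z]$, and write $g_i$ for $g_{\{i\}}$. The additive genetic variance is

$$V_A=W^2\sum_i\operatorname{Var}g_i .$$

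**Definition:** A *two-parent crossover* is a random set $Z$ of loci, drawn independently of the parents. The child receives the loci in $Z$ from the first parent and those in the complement $Z'$ from the second. The two parents are drawn independently. Averages over $Z$ are denoted by $E_Z$.

One-point, multi-point and uniform crossover, at any crossover rate, are of this kind.

Let $V_H$ be twice the covariance of mid-parent fitness and offspring fitness in the absence of selection. The two classical estimates of $b$ are the narrow-sense heritability $h^2=V_A/V$ and the regression coefficient $b_r=V_H/V$. They correspond to Fisher's prediction $R\approx V_A/W$ and to the Robertson–Price prediction $R\approx V_H/W$.

The earliest rigorous results concern the sign of the response. That the average fitness cannot decrease at one locus with many alleles is the matrix inequality of Mulholland and Smith (1959), Atkinson, Watterson and Moran (1960) and Kingman (1961). Estimates of this increase which serve in convergence proofs can be found in Lyubich (1992). For UMDA, Mühlenbein (1997) deduced $R\ge0$ from the inequality of Baum and Eagon (1967).

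A second group of results consists of exact identities. Besides those of Mühlenbein we mention Nagylaki (1992), Altenberg (1995) and Heywood (2005).

The closest predecessor of our work is Nagylaki (1991). For diploids without epistasis he showed that the relative error of Fisher's prediction is at most half the greatest selection coefficient. With epistasis, Nagylaki (1993) justified the prediction asymptotically for weak selection; see also the review by Neher and Shraiman (2011). These results allow linkage disequilibrium, which ours do not. But they give a small error only if the fitness values are close to each other.

Our bounds involve only the mean and the variances. They remain informative when there are lethal genotypes or rare genotypes of very high fitness. We know of no earlier determination of the best possible bounds.

## 3 The exact response equation for two-parent crossover

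The following identity is elementary and is of the same type as that of Nagylaki (1992). For two binary loci and uniform crossover it gives Theorem 11 of Mühlenbein (1997). Put

$$v_Z=\operatorname{Var}g_Z+\operatorname{Var}g_{Z'},\qquad \varphi_Z=g-g_Z-g_{Z'}+1 .$$

**Theorem 1** *Let the population be in Robbins' proportions. For every two-parent crossover we have $V_H=W^2E_Z\,v_Z$ and $V_A\le V_H\le V$, and*

$$
\frac RW=E_Z\,E[g\,g_Z\,g_{Z'}]-1=\frac{V_H}{W^2}+E_Z\,E\big[\varphi_Z\,(g_Z-1)(g_{Z'}-1)\big].\tag{2}
$$

**Proof:** Fix $Z$. Without selection the child has the distribution $p$. Given $x_Z$, it is independent of the first parent. The covariance of their fitness values is therefore $W^2\operatorname{Var}g_Z$. The same holds for the second parent with $Z'$. This gives the formula for $V_H$.

The functions $g_i-1$, $i\in Z$, are orthogonal projections of $g_Z-1$ onto mutually orthogonal subspaces. Hence $v_Z\ge V_A/W^2$. The function $\varphi_Z$ is orthogonal to every function of $x_Z$ alone and to every function of $x_{Z'}$ alone. Hence

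$$\|\varphi_Z\|^2=I^2-v_Z,\tag{3}$$

and $v_Z\le I^2$.

With selection, the segment taken from the first parent has the density $g_Z$ relative to its distribution under $p$. The other segment is independent of it and has the density $g_{Z'}$. This proves the first equality in (2). Finally,

$$E[g\,g_Zg_{Z'}]=1+v_Z+E[g\,(g_Z-1)(g_{Z'}-1)] .$$

By independence, $g_Z+g_{Z'}-1$ is orthogonal to $(g_Z-1)(g_{Z'}-1)$. So $g$ may be replaced by $\varphi_Z$ in the last term. □

For fixed $Z$ the two segments behave like two loci with many alleles. We study this case first.

## 4 Bounds for two loci with many alleles

In this section $X$ and $Y$ are independent random variables with finitely many values, and $g(X,Y)\ge0$ has mean 1. We write

$$r=E[g\mid X],\quad s=E[g\mid Y],\quad A=\operatorname{Var}r,\quad B=\operatorname{Var}s,\quad v=A+B,$$

$$J^2=\operatorname{Var}g-v,\qquad m=E[g\,rs],\qquad \rho=m-1 .$$

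Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of the operator $(G\psi)(x)=E[g(x,Y)\psi(Y)]$ between the two $L^2$ spaces. Then

$$\sum_j\lambda_j^2=Eg^2=1+v+J^2.\tag{4}$$

Because $G1=r$ and $G^*1=s$, we also have

$$\lambda_1^2\ge1+\max(A,B).\tag{5}$$

The nonnegativity of $g$ is exploited through a pointwise inequality. For $\tau\ge1$ and $y\ge0$ let $u(y)=(y-\tau)_+$ and $\ell(y)=(1-\tau y)_+$. Let $\gamma$ be the continuous function on $[0,\infty)$ with

$$y\,\gamma(y)=\tau^2(y-1)^2-u(y)^2-\tau^2\ell(y)^2.\tag{6}$$

**Lemma 1** *For all $y,y'\ge0$,*

$$(1+\tau^2)(y-1)(y'-1)+\gamma(y)+\gamma(y')+2u(y)\ell(y')+2\ell(y)u(y')\ \ge\ 0 .$$

The verification is given in Appendix 1. The lemma leads to a lower bound for $\lambda_1$ in terms of the polynomial

$$P(z)=m(z-A)(z-B)-(z-\rho)^2 .$$

**Lemma 2** *If $\lambda_1^2\ge m$, then $P(\lambda_1^2-1)\ge0$.*

**Proof:** We have $m>0$, because $r$ and $s$ are positive wherever $g$ is. Put $\tau=\lambda_1/\sqrt m\ge1$. Choose $\alpha,\beta>0$ with $\alpha\beta=m$, and set $y=r/\alpha$ and $y'=s/\beta$. We multiply the inequality of Lemma 1 by $g\ge0$ and take expectations.

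The first product gives

$$E[g(y-1)(y'-1)]=2-\frac{1+A}\alpha-\frac{1+B}\beta .$$

From (6) we get

$$E[g\,\gamma(y)]=\alpha E[y\gamma(y)]=\tau^2\Big(\frac{1+A}\alpha-2+\alpha\Big)-\alpha\|u(y)\|^2-\tau^2\alpha\|\ell(y)\|^2 ,$$

and similarly for $y'$. Since $\lambda_1=\tau\sqrt{\alpha\beta}$,

$$2E[g\,u(y)\ell(y')]\le2\lambda_1\|u(y)\|\,\|\ell(y')\|\le\alpha\|u(y)\|^2+\tau^2\beta\|\ell(y')\|^2 .$$

In the same way $2E[g\,\ell(y)u(y')]\le\tau^2\alpha\|\ell(y)\|^2+\beta\|u(y')\|^2$.

When these expressions are added, all norms cancel. There remains

$$2-\frac{1+A}\alpha-\frac{1+B}\beta+\tau^2(\alpha+\beta-2)\ge0 .$$

We multiply by $m$ and put $z=\lambda_1^2-1$. This yields

$$(z-B)\alpha+(z-A)\beta\ge2(z-\rho).$$

By (5) both coefficients on the left are nonnegative. The infimum of the left side over $\alpha\beta=m$ is therefore $2\sqrt{m(z-A)(z-B)}$. By assumption $z\ge\rho$, so the resulting inequality may be squared. □

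**Theorem 2** *With $\kappa$ defined by (1),*

$$\kappa(J)\,v\ \le\ \rho\ \le\ (1+J/2)\,v .$$

**Proof:** Put $d=v-\rho$ and $\varphi=g-r-s+1$. As in Theorem 1 we have $\|\varphi\|=J$ and

$$-d=E[g(r-1)(s-1)]=E[\varphi\,(r-1)(s-1)].$$

The Cauchy–Schwarz inequality and the independence of $r$ and $s$ give

$$|d|\le J\sqrt{AB}\le Jv/2.\tag{7}$$

This proves the upper bound, and the lower bound for $J\le1$.

For $J>1$ we have $\kappa(J)<1/2$, so we may assume $\rho<v/2$. This means $d>\rho$, and by (7) it forces $v>0$. Jensen's inequality for the probability density $g$ gives

$$\log m\ge E[g\log(rs)]=E[r\log r]+E[s\log s]>0 .$$

Thus $d>\rho>0$, and (7) shows that $AB>0$. By symmetry let $A\ge B$. Then $\rho<A$.

*The first singular value.* The leading coefficient of $P$ is $\rho>0$. Moreover $P(A)<0$ and $P(B)\le0$. Hence $P$ has real roots $z_2<A<z_1$, with $z_2\le B$. Comparing coefficients we find

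$$z_1+z_2=\frac{mv}\rho-2=v+\frac v\rho-2.\tag{8}$$

By (5), $\lambda_1^2\ge1+A>m$, so Lemma 2 applies. The point $\lambda_1^2-1$ lies to the right of $z_2$, and $P$ is nonnegative there. Therefore

$$\lambda_1^2\ge1+z_1.\tag{9}$$

*The second singular value.* We compress $G$ to the orthonormal pairs $\{1,(r-1)/\sqrt A\}$ and $\{1,(s-1)/\sqrt B\}$. The compression is the matrix

$$\begin{pmatrix}1&\sqrt B\\ \sqrt A&-\omega\end{pmatrix},\qquad \omega=\frac d{\sqrt{AB}}\ge\frac{2d}v>1 .$$

Its squared singular values have the sum $1+v+\omega^2$ and the product $(\omega+\sqrt{AB})^2$. They are therefore the numbers $1+z$, where $z$ is a root of

$$\chi(z)=(z-A)(z-B)+z+d-\rho-\omega^2z .$$

We evaluate $\chi$ at $z_2$. Put $c=z_2-\rho$ and $q=c^2/m$. The equation $P(z_2)=0$ says that $(z_2-A)(z_2-B)=q$. Since $v-z_2=d-c$, this can be written as $AB=q+z_2(d-c)$. Consequently

$$
\begin{aligned}
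AB\,\chi(z_2)&=(q+d+c)\big(q+z_2(d-c)\big)-d^2z_2\\
&=q\,(AB+d+c)-z_2c^2\\
&=q\,\big[(AB-z_2\rho)+(d-\rho)\big]\ \ge\ 0 .
\end{aligned}
$$

In the last step we used $z_2\le B$, $0<\rho<A$ and $d>\rho$.

The parabola $\chi$ has its minimum at $(v+\omega^2-1)/2$, which exceeds $v/2\ge B\ge z_2$. So $z_2$ is at most the smaller root of $\chi$. By the min–max principle, the singular values of a compression do not exceed those of the operator. Therefore

$$\lambda_2^2\ge1+z_2.\tag{10}$$

Combining (4), (8), (9) and (10) we obtain

$$1+v+J^2\ge2+z_1+z_2=v+\frac v\rho ,$$

that is, $\rho\ge v/(1+J^2)$. □

**Remark:** The inequality of Atkinson, Watterson and Moran is the statement $\rho\ge0$. The Jensen step above is a familiar proof of it. That step alone cannot give Theorem 2. An allele of frequency $M^{-2}$ and marginal fitness $M$ contributes about 1 to $A$, but only about $(\log M)/M$ to $E[r\log r]$.

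**Remark:** Theorem 2 also covers the classical model of viability selection at one diploid locus with random mating. Here $X$ and $Y$ are the two genes of an individual, $W^2v$ is the genic variance and $W^2J^2$ is the dominance variance. Mating restores the independence of $X$ and $Y$, so the bounds hold in every generation. The relative error of Fisher's prediction is at most $J/2$. This should be compared with half the greatest selection coefficient in Nagylaki (1991). We always have $J\le(\max f-\min f)/(2W)$, and $J$ can be much smaller.

## 5 Bounds for an arbitrary number of loci

We can now state the main theorem.

**Theorem 3** *Let $f\ge0$ and let the population be in Robbins' proportions. Put*

$$J_A=\frac{\sqrt{V-V_A}}W,\qquad J_H=\frac{\sqrt{V-V_H}}W .$$

*Then for every two-parent crossover the response in this generation satisfies*

$$
\kappa(J_A)\frac{V_A}W\ \le\ \kappa(J_H)\frac{V_H}W\ \le\ R\ \le\ \Big(1+\frac{J_H}2\Big)\frac{V_H}W.\tag{11}
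$$

**Proof:** For $0\le v\le I^2$ define

$$\Phi(v)=v\,\kappa\big(\sqrt{I^2-v}\big),\qquad \Psi(v)=v+\tfrac12v\sqrt{I^2-v}.$$

We apply Theorem 2 with $X=x_Z$ and $Y=x_{Z'}$. Together with (2) and (3) it gives

$$E_Z\Phi(v_Z)\le R/W\le E_Z\Psi(v_Z).$$

The function $y\mapsto\kappa(\sqrt y)$ is positive and decreasing. It is convex, because both branches are convex and both have the derivative $-1/4$ at $y=1$. So $\Phi$ is a product of two nonnegative, increasing, convex functions, and is itself increasing and convex.

The function $\Psi$ is concave, because $v\sqrt{I^2-v}$ has the second derivative

$$-(I^2-v)^{-1/2}-\tfrac v4(I^2-v)^{-3/2}.$$

Now (11) follows from Jensen's inequality and $E_Zv_Z=V_H/W^2\ge V_A/W^2$. □

For a linear fitness function $V_A=V$, and (11) becomes $R=V_A/W$. Dividing (11) by $S$ we obtain bounds for the realized heritability.

**Corollary:** *Under the assumptions of Theorem 3,*

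$$h^2\,\kappa\big(I\sqrt{1-h^2}\big)\ \le\ b_r\,\kappa\big(I\sqrt{1-b_r}\big)\ \le\ b\ \le\ b_r\Big(1+\frac I2\sqrt{1-b_r}\Big).$$

Mühlenbein asked which of $h^2$ and $b_r$ is the better estimate of $b$. In linkage equilibrium the regression coefficient controls $b$ from both sides. The narrow-sense heritability gives a lower bound only. Table 1 shows some values.

| $J_H$ | 0.1 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| lower bound for $b/b_r$ | 0.95 | 0.75 | 0.5 | 0.2 | 0.1 |
| upper bound for $b/b_r$ | 1.05 | 1.25 | 1.5 | 2 | 2.5 |

Table 1: Realized heritability relative to the regression coefficient.

**Example:** Take two binary loci with $f(0,0)=f(1,1)=2$ and $f(0,1)=f(1,0)=1$, equal genotype frequencies and uniform crossover. Then $W=3/2$, $V=1/4$, $V_A=0$ and $V_H=1/8$. Theorem 3 gives $0.073<R<0.094$. The exact response is $1/12$, although $h^2=0$.

Because $\kappa(J_A)\ge\min\big(1/2,\,1/(1+I^2)\big)$ and $W_s=W(1+I^2)$, Fisher's theorem becomes a true inequality after a simple change of the denominator.

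**Corollary:** *Under the assumptions of Theorem 3,*

$$R\ \ge\ \frac{V_A}{\max(2W,\,W_s)} .$$

## 6 Fitness functions which attain the bounds

Two binary loci suffice to show that (11) cannot be improved. We use one-point crossover at rate 1, which always separates the two loci. In this case $V_H=V_A$ and $J_H=J_A$.

**Theorem 4** *Let any numbers $W>0$ and $0<V_A\le V$ be given. Consider two binary loci in Robbins' proportions, with one-point crossover and a strictly positive fitness function having these parameters. Then the upper bound in (11) is attained. The lower bound is attained if $J_A<1$, and is approached arbitrarily closely if $J_A\ge1$.*

**Proof:** For $c>0$, we say that a variable has *type $c$* if it takes the values $c$ and $-1/c$ with the probabilities $1/(1+c^2)$ and $c^2/(1+c^2)$. It then has mean 0 and variance 1.

Let the two loci be coded by independent variables $\xi$ and $\eta$ of this form. Write $J=J_A$ and $v=V_A/W^2$. Choose $A,B>0$ with $A+B=v$, and set

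$$g=1+\sqrt A\,\xi+\sqrt B\,\eta\pm J\,\xi\eta .$$

Then $f=Wg$ has the prescribed parameters. If $g>0$, Equation 2 gives

$$R/W=v\pm J\sqrt{AB}.\tag{12}$$

For the plus sign take $A=B$, and let $\xi$ and $\eta$ have type $M$. The values of $g$ are

$$1+2\sqrt AM+JM^2,\qquad 1-J+\sqrt A\,(M-1/M),\qquad 1-2\sqrt A/M+J/M^2 .$$

They are positive for large $M$, and (12) is the upper bound.

For the minus sign suppose $A>J^2B$. Choose $c>\sqrt B$ with $Jc<\sqrt A$. Let $\eta$ have type $c$ and let $\xi$ have type $M$. We have

$$g=(1+\sqrt B\,\eta)+\xi\,(\sqrt A-J\eta),$$

and both brackets are positive for both values of $\eta$. Hence $g>0$ for large $M$.

If $J<1$, the choice $A=B$ is admissible and gives $R/W=(1-J/2)v$. If $J\ge1$, let $A/B$ decrease to $J^2$. Then $J\sqrt{AB}$ tends to $J^2v/(1+J^2)$, and $R/W$ tends to $v/(1+J^2)$. □

For $J_A\ge1$ the extremal populations have a simple interpretation. A rare allele is highly advantageous, but almost only in combination with an allele which is otherwise nearly lethal. The rare allele accounts for much of $V_A$. Crossover then moves it into a background where it is of little use.

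## 7 Bounds for the univariate marginal distribution algorithm

Crossover generally destroys Robbins' proportions, so Theorem 3 is a statement about one generation. UMDA forms the next population as the product of the marginal frequencies of the selected parents. Bounds for UMDA therefore hold during the whole run.

For two loci UMDA coincides with one-point crossover, and Theorems 3 and 4 apply. For $n$ loci the next population has the density $L=\prod_i g_i$ relative to $p$. Hence

$$R/W=E[gL]-1.\tag{13}$$

**Theorem 5** *Let $f\ge0$. For UMDA with any number of loci the following bounds hold in every generation, where $v=V_A/W^2$:*

$$R\ \ge\ \frac{V_A}{W(I^2+7)}=\frac{V_A}{W_s+6W},\tag{14}$$

$$\Big|R-\frac{V_A}W\Big|\ \le\ \sqrt{(V-V_A)(e^v-1-v)}.\tag{15}$$

*In (14) the number 7 cannot be replaced by a number below 1, for any $I\ge1$. The upper bound for $R$ contained in (15) is best possible for all $W>0$ and $0<V_A\le V$, if $n$ is unrestricted.*

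**Proof:** Inequality (14) is proven in Appendix 2. For its optimality, fix $I\ge1$ and let $V_A\to0$ in Theorem 4. The infimum of $RW/V_A$ then tends to $\kappa(I)=1/(1+I^2)$.

For (15) put $a=\sum_i(g_i-1)$. Both $g-1-a$ and $L-1-a$ are orthogonal to all functions of a single locus. So (13) becomes

$$R/W=v+E[(g-1-a)(L-1-a)].$$

Here $\|g-1-a\|=J_A$, and

$$\|L-1-a\|^2=\prod_i(1+\operatorname{Var}g_i)-1-v\le e^v-1-v .$$

The Cauchy–Schwarz inequality gives (15).

To show that the upper bound is sharp, let $n\ge2$ and let $\xi_1,\dots,\xi_n$ be independent of type $M$. Define $g_i=1+\sqrt{v/n}\,\xi_i$, define $a$ and $L$ accordingly, and put

$$g=1+a+\theta\,(L-1-a),\qquad \theta=\frac{J_A}{\sqrt{(1+v/n)^n-1-v}} .$$

This function has the marginals $g_i$ and the prescribed variances. We check that it is positive for large $M$.

- If no $\xi_i$ equals $M$, then $g\to1$.
- If exactly one does, then $a\to\infty$ while $L-1-a$ stays bounded.
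- If two or more do, then both $a$ and $L-1-a$ tend to $+\infty$.

The response is $R/W=v+J_A\sqrt{(1+v/n)^n-1-v}$. Now let $n\to\infty$. □

For moderate intensity, (15) gives a relative error which does not depend on the number of loci.

**Corollary:** *If a UMDA run satisfies $I(t)\le I_0\le\sqrt3$ for $0\le t<T$, then*

$$\Big|W(T)-W(0)-\sum_{t<T}\frac{V_A(t)}{W(t)}\Big|\ \le\ \frac{I_0}{\sqrt2}\sum_{t<T}\frac{V_A(t)}{W(t)} .$$

**Proof:** For $v<3$, comparison of the power series gives $2(e^v-1-v)\le v^2/(1-v/3)$. For $I^2\le3$ we have $J_A^2=I^2-v\le I^2(1-v/3)$. So the right side of (15) is at most $(I/\sqrt2)V_A/W$. If $v=3$, that side vanishes. Summation over $t$ completes the proof. □

## 8 Conclusion

The remainder in the exact response equation is controlled by the mean and the variances of the fitness. For two-parent crossover in linkage equilibrium we have found the best possible control. As long as the standard deviation of the interaction effects does not exceed the average fitness, at least half of Fisher's prediction is realized. Beyond this point the guaranteed fraction is exactly $1/(1+J_A^2)$.

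The bounds are optimal for the class of all two-parent crossovers, and for one-point crossover in particular. Uniform crossover may admit better ones. For UMDA with many loci and $I\ge1$, the best lower bound for $RW/V_A$ in terms of $I$ has only been enclosed between $1/(I^2+7)$ and $1/(I^2+1)$. Populations in linkage disequilibrium, finite populations and rank-based selection are not covered by our results.

## Appendix 1

We prove Lemma 1. From (6),

$$
\gamma(y)=\begin{cases}
\tau^2(\tau-1)\big(2-(\tau+1)y\big), & 0\le y\le1/\tau,\\
\tau^2(y-1)^2/y, & 1/\tau\le y\le\tau,\\
(\tau-1)\big((\tau+1)y-2\tau\big), & y\ge\tau .
\end{cases}
$$

In particular $\gamma\ge0$. Let $\Gamma(y,y')$ denote the left side of the inequality. Only its first term can be negative, so by symmetry we may assume $y\ge1\ge y'$. Then $\ell(y)=u(y')=0$.

*Case 1: $y\le\tau$ and $y'\ge1/\tau$.* Put

$$H=\frac{(y-1)^2}y+\frac{(y'-1)^2}{y'},\qquad F=(y-1)(y'-1)+H=yy'+\frac1y+\frac1{y'}-3 .$$

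Then $\Gamma=(1+\tau^2)F-H$. Multiplying out, one finds

$$(1+yy')F=H+(yy'-1)^2 .$$

So $F\ge0$. Since $yy'\le\tau\le\tau^2$, we get $\Gamma\ge(1+yy')F-H\ge0$.

*Case 2: $y\ge\tau$ and $y'\ge1/\tau$.* Here $\Gamma$ is affine in $y$, with the slope

$$\tau^2-1-(1+\tau^2)(1-y')\ \ge\ (\tau-1)^2/\tau\ \ge\ 0 .$$

The value at $y=\tau$ is nonnegative by Case 1.

*Case 3: $y'\le1/\tau$.* Here $\Gamma$ is affine in $y'$. The endpoint $y'=1/\tau$ belongs to the previous cases. At the other endpoint,

$$\Gamma(y,0)=-(1+\tau^2)(y-1)+\gamma(y)+2\tau^2(\tau-1)+2(y-\tau)_+ .$$

For $1\le y\le\tau$ this is at least $(\tau^2-1)(\tau-1)\ge0$. For $y\ge\tau$ its slope is $-(1+\tau^2)+(\tau^2-1)+2=0$. □

## Appendix 2

We prove (14). Put $\rho=R/W$ and $Q=Eg^2=1+I^2$. We have to show that $(Q+6)\rho\ge v$. Alleles of moderate marginal fitness will be treated by Jensen's inequality, and the others by a second moment estimate.

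Let $M=e^2$ and $k(y)=y\log y-y+1\ge0$. Define

$$\tilde g_i=\min(g_i,M),\qquad u_i=g_i-\tilde g_i,$$

$$D=\sum_iE[k(\tilde g_i)+u_i],\qquad U=\sum_iE[g_iu_i].$$

For a set $T$ of loci let $L_T=\prod_{i\in T}\tilde g_i$. We write $\tilde L$ for the product over all loci, and $L_{-i}$, $L_{-ij}$ for the products in which the indicated loci are left out.

*Splitting the response.* Because $\log M=2$, we have $k(\tilde g_i)+u_i=g_i\log\tilde g_i-g_i+1$. Hence $D=E[g\log\tilde L]$, and Jensen's inequality gives $E[g\tilde L]\ge1+D$. Expanding $\prod_i(\tilde g_i+u_i)$ shows that $L\ge\tilde L+\sum_iu_iL_{-i}$. By (13),

$$\rho\ \ge\ D+\sum_iE[g\,u_iL_{-i}].\tag{16}$$

If $D\ge1$ we are done, since $v\le I^2$. So let $D<1$. Then $\sum_iEu_i<1<M$, and therefore

$$U=\sum_iEu_i^2+M\sum_iEu_i\ \ge\ \sum_iEu_i^2+\Big(\sum_iEu_i\Big)^2.\tag{17}$$

*Splitting the additive variance.* The quotient

$$\frac{k(y)}{(y-1)^2}=\int_0^1\frac{1-\theta}{1+\theta(y-1)}\,d\theta$$

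decreases in $y$, and $(M-1)^2/k(M)<5$. So $(y-1)^2\le5k(y)$ for $y\le M$.

For $y>M$ we have $(y-1)^2-y(y-M)=(M-2)y+1\le5.4\,(y+1)$, and $y+1=k(M)+(y-M)$. Together these estimates give

$$v\le U+5.4\,D.\tag{18}$$

*Small values of the products.* The variables $\tilde g_i$ are independent, with means $1-Eu_i\in(0,1]$. Furthermore $E[\tilde g_i\log\tilde g_i]=Ek(\tilde g_i)-Eu_i\le Ek(\tilde g_i)$. Therefore

$$E[L_T\log L_T]\le\sum_{i\in T}Ek(\tilde g_i),\qquad 1-EL_T\le\sum_{i\in T}Eu_i .$$

It follows that $Ek(L_T)\le D$ for every $T$.

Put $\delta=2/(Q+6)\le2/7$ and $\varepsilon=e^{-1/\delta}$. Young's inequality gives $y\log y-y\ge-y/\delta-\varepsilon$. For $0\le y\le\delta$ we also have $k(y)\ge k(2/7)>1/3$. Hence for these $y$

$$1-y/\delta\le k(y)+\varepsilon\le(1+3\varepsilon)k(y).$$

The variables $H_T=(1-L_T/\delta)_+$ lie in $[0,1]$, so they satisfy

$$EH_T^2\le\Delta:=(1+3\varepsilon)D .$$

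*The second moment estimate.* Let $K=\sum_iu_iH_{-i}$. For $i\ne j$, on the event $u_iu_j>0$ we have $\tilde g_i=\tilde g_j=M>1$. On this event both $H_{-i}$ and $H_{-j}$ are at most $H_{-ij}$. By independence and (17),

$$EK^2\le\sum_iEu_i^2\,EH_{-i}^2+\sum_{i\ne j}Eu_i\,Eu_j\,EH_{-ij}^2\le U\Delta .$$

Since $L_{-i}\ge\delta(1-H_{-i})$ and $\sum_iE[gu_i]=U$, we obtain

$$\sum_iE[g\,u_iL_{-i}]\ge\delta\,(U-E[gK])\ge\delta\big(U-\sqrt{QU\Delta}\big)\ge\frac\delta2\,(U-Q\Delta).$$

Inserting this into (16) gives

$$(Q+6)\rho\ \ge\ U+(6-3Q\varepsilon)D .$$

Finally $3Q\varepsilon=3Qe^{-Q/2}e^{-3}\le6e^{-4}<0.2$. By (18) the right side is at least $v$. □
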